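\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{mechanism}{Mechanism}
\newcommand{\Lists}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\ag}[1]{\overline{#1}}
\begin{document}
\title{Which Orders of Absolute Commitments\\ Can Change a Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A game is Stackelberg $k$-resilient if its equilibrium payoffs are unchanged whenever $k$ distinct agents make absolute commitments, in any order. Landis and Schwartzbach, who introduced this notion, state that $k$-resilience implies $\ell$-resilience for all $\ell\le k$. We refute this with a game of three agents and five leaves, and ask which implications between orders of commitment do hold. \\

With three or more agents, there are none. For every $n\ge 3$ and every set $\F$ of non-empty lists of distinct agents, we construct a generic $n$-agent game of perfect information, with $O(n^2(|\F|+1))$ nodes, whose equilibrium is changed by exactly the lists in $\F$. In particular, the set of $k$ for which a game is $k$-resilient can be any subset of $\{1,\dots,n\}$. \\

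We recover downward closure when each agent can single-handedly hold any other to their maxmin value, for finite games of perfect information with no chance moves and no ties between distinct utility vectors. For this class too, we determine exactly which sets of lists occur.
\end{abstract}

\section{Introduction}
An \emph{absolute commitment} is an irrevocable restriction of an agent's own moves that may depend on the commitments made after it. Agents make such commitments one at a time, and the designer of a mechanism rarely knows which of them will be able to commit, or in which order. Call a list of distinct agents an \emph{attack} on a game if letting these agents commit, in this order, changes the equilibrium payoffs. We determine which sets of lists can be the set of attacks on a game.

A shopkeeper is visited by a racketeer. She can pay him, refuse and risk a fire, or ship her stock out of town with a carrier. Shipping is hopeless, because the carrier would steal the stock. Fortunately, a fire would be bad for the racketeer too, so she refuses and nothing happens. This also suits the carrier, who lives off her trade. Now let the racketeer make a commitment:
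\begin{quote}
``\emph{If you refuse, I will burn down the shop.}''
\end{quote}
The shopkeeper pays. Being able to commit after him does not help her, as the threat is already in place. Suppose, however, that the carrier can also commit, last of all. The shopkeeper may then announce,
\begin{quote}
``\emph{If the carrier commits to delivering, I will ship my stock. Otherwise I will pay the racketeer.}''
\end{quote}
The carrier would rather deliver than see a customer bled dry, and so complies. The racketeer gains nothing by driving the shop away, and drops the threat. Thus a commitment in the weakest position has undone an attack. It has done so by making an untrustworthy agent into someone the victim can rely on.

We work in the model of Hall-Andersen and Schwartzbach \cite{HAS21}, in which a commitment is a cut of the game tree. It is motivated by smart contracts, and it contains Stackelberg and reverse Stackelberg games as the cases of one and two commitments. Related hierarchies of conditional strategies appear in the metagames of Howard \cite{How71} and in the work of Harrenstein, Brandt and Fischer \cite{HBF07}. Landis and Schwartzbach have used the model to attack transaction fee mechanisms \cite{LS23b} and decentralized exchanges \cite{LS24b}.

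In our terms, Landis and Schwartzbach \cite{LS24a} call a game \emph{Stackelberg $k$-resilient} if it has no attack of length $k$. A game on $n$ agents has about $e\cdot n!$ lists, so one would like the safety of some lists to vouch for others. The preprint \cite[Theorem~5]{LS23a} states that $2$-resilience implies $1$-resilience, and leaves the general case open. One of the main theorems of \cite{LS24a}, Theorem~14 in the full version, states that $k$-resilience always implies $\ell$-resilience for $\ell\le k$, a property called \emph{downward closure}. This would let a designer consider only the case in which everyone can commit. We know of no stronger statement relating the attacks on a game, and of no earlier attempt to describe all such relations.

Our answer resembles in spirit the theorem of Bossert and Sprumont \cite{BS13} that every choice function arises from backward induction in some game. There, what varies is the set of available outcomes. Here the game is fixed, the number of agents is prescribed, and only the ability to commit varies.

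\subsection{Our Results}
All games in this paper are finite, have perfect information and have no chance moves. A game is \emph{generic} if no agent is indifferent between two leaves. We first turn the story above into a counterexample.

\begin{theorem}[Failure of Downward Closure, Theorem~\ref{thm:five}]
There is a generic game with three agents and five leaves that is Stackelberg $3$-resilient, but neither $2$-resilient nor $1$-resilient.
\end{theorem}

One might hope that a weaker law survives, such as that resilience for $k-1$ and $k+1$ implies resilience for $k$. Our main result rules out every law of this kind.

\begin{theorem}[Universality, Theorem~\ref{thm:main}]
Let $n\ge3$ and let $\F$ be any set of non-empty lists of distinct agents from $\{1,\dots,n\}$. There is a generic game on exactly these $n$ agents, with $O(n^2(|\F|+1))$ nodes, whose set of attacks is $\F$.
\end{theorem}

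For example, a game with $O(n^3)$ nodes can be $k$-resilient exactly when $k$ is prime, and any given list is the only attack on some game with $O(n^2)$ nodes. If ties are allowed, we can also prescribe the positive amount that the leader of each attack gains. The difficulty is that the rules of a game cannot refer to who has committed, or when. Nor is there a neutral party to find this out, since all $n$ agents may commit. We build a game in which the utilities that the agents can secure for themselves reveal the list.

Finally, we give a class in which downward closure is true. A game has \emph{unilateral punishments} if each agent alone can hold any other to their maxmin value. This includes all two-agent games, and all games that open by letting each agent cancel for a fixed utility vector. A game is \emph{strict} if no agent is indifferent between two distinct utility vectors. A set of lists is \emph{upward closed} if it is closed under adding and reordering agents behind the leader.

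\begin{theorem}[Unilateral Punishments, Theorems~\ref{thm:repair} and~\ref{thm:converse}]
For $n\ge2$, the sets of attacks on strict games with unilateral punishments are exactly the upward closed sets. For such a game $G$, downward closure holds, and $n$-resilience can be decided in time $O(n|G|)$.
\end{theorem}

Together, these results classify the sets of attacks on strict games for every $n\ge 2$. Our counterexamples have at least three agents, so they do not contradict the analysis of two-agent escrow mechanisms in \cite{LS24a}.

\section{Preliminaries}
A game $G$ on the agents $[n]=\{1,\dots,n\}$ is a finite tree with $|G|$ nodes. Each inner node is owned by an agent, and each leaf $z$ has a utility vector $u(z)\in\mathbb{R}^n$. An \emph{equilibrium} is a pure subgame perfect equilibrium, and its \emph{outcome} is the leaf that it reaches. Equilibria exist by backward induction, and in a strict game they all have the same utility vector.

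A leaf is \emph{consistent} with a strategy of agent $j$ if the path to it follows that strategy at the nodes of $j$. The \emph{maxmin value} $\mu_j$ is the largest $v$ such that $j$ has a strategy whose consistent leaves all give $j$ at least $v$. A leaf $z$ is \emph{individually rational} if $u_j(z)\ge\mu_j$ for all $j$.

\subsection{Commitments and Contracts}
We recall the model of \cite{HAS21}. A \emph{cut} for agent $i$ keeps a non-empty set of moves at each node of $i$, and deletes the other moves with their subtrees. The game $C_i(G)$ has a root owned by $i$, whose subgames are the games obtained from $G$ by the cuts for $i$.

A \emph{list} is a non-empty sequence $Q=(q_1,\dots,q_k)$ of distinct agents. Its \emph{leader} is $q_1$, its length is $|Q|=k$, and its set of agents is $\ag Q$. We write $\Lists_n$ for the set of all lists, and define
$$
C_Q(G)=C_{q_1}(C_{q_2}(\cdots C_{q_k}(G)\cdots)).
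$$
Each leaf of $C_Q(G)$ is identified with the leaf of $G$ of which it is a copy.

It is useful to unfold this definition. For $K\subseteq[n]$, a \emph{$K$-restriction} of $G$ is a game obtained from $G$ by making one cut for each agent in $K$. An agent is \emph{bound} to a strategy in a restriction if, at each of their remaining nodes, only the move of that strategy is kept. A \emph{contract} for $q_r$ is a cut for $q_r$ of $C_{(q_{r+1},\dots,q_k)}(G)$, or of $G$ if $r=k$. The agents in $Q$ are distinct, so a contract never alters the set of contracts available to a later agent. Hence $C_Q(G)$ is played as follows. The agents $q_1,\dots,q_k$ publicly choose contracts $c_1,\dots,c_k$ in turn, and then a $\ag Q$-restriction of $G$ is played. The cut that $c_r$ makes in this restriction may depend arbitrarily on $(c_{r+1},\dots,c_k)$. If $c_r$ binds $q_r$ to the same strategy in all cases, we say that $q_r$ binds \emph{unconditionally}.

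Following the terminology of \cite{LCC84,HAS21}, the \emph{inducible region} $I_K(G)$ is the set of leaves that are equilibrium outcomes of $K$-restrictions of $G$. A cut may keep every move, so $I_K(G)$ grows with $K$. The set $I_{[n]}(G)$ contains every leaf.

\subsection{Attacks and Resilience}
\begin{definition}[Attacks]
A list $Q$ is an \emph{attack} on $G$ if $C_Q(G)$ and $G$ have different sets of equilibrium utility vectors. The set of attacks is denoted $\Att(G)$. As in \cite{LS24a}, $G$ is \emph{Stackelberg $k$-resilient} if it has no attack of length $k$. The \emph{resilience spectrum} of $G$ is the set of $k\in[n]$ for which $G$ is $k$-resilient.
\end{definition}

A \emph{refinement} of $G$ is a game $G'$ with the same tree and owners, whose utilities preserve every strict preference in $G$. Every game has a generic refinement. A deviation that is profitable under the utilities of $G$ is also profitable under those of $G'$. Hence every equilibrium of $G'$, of a restriction of $G'$, or of $C_Q(G')$ is an equilibrium of the corresponding game built from $G$. We may therefore construct games with ties, provided that we analyze all of their equilibria.

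\section{Failure of Downward Closure}
The game from the introduction is shown in Fig.~\ref{fig:five}. Agent 1 is the racketeer, agent 2 the shopkeeper and agent 3 the carrier.

\begin{figure}
\centering
\begin{tikzpicture}[lab/.style={fill=white,inner sep=1.5pt,font=\small}]
\node[draw,circle] (r) at (0,0) {$2$};
\node[draw,circle] (a) at (0,-1.6) {$1$};
\node[draw,circle] (c) at (4.4,-1.6) {$3$};
\node (y) at (-3.4,-1.6) {$y=(5,3,2)$};
\node (x) at (-1.1,-3.2) {$x=(4,5,5)$};
\node (b) at (1.1,-3.2) {$b=(1,2,1)$};
\node (z) at (3.3,-3.2) {$z=(3,4,3)$};
\node (w) at (5.5,-3.2) {$w=(2,1,4)$};
\draw (r) -- node[lab]{pay} (y);
\draw[line width=0.5mm] (r) -- node[lab]{refuse} (a);
\draw (r) -- node[lab]{ship} (c);
\draw[line width=0.5mm] (a) -- node[lab]{relent} (x);
\draw (a) -- node[lab]{burn} (b);
\draw (c) -- node[lab]{deliver} (z);
\draw[line width=0.5mm] (c) -- node[lab]{steal} (w);
\end{tikzpicture}
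\caption{A generic game with resilience spectrum $\{3\}$. Leaves are labeled $(u_1,u_2,u_3)$, and the equilibrium without commitments is shown in bold.}
\label{fig:five}
\end{figure}

\begin{theorem}\label{thm:five}
The game in Fig.~\ref{fig:five} has resilience spectrum $\{3\}$.
\end{theorem}
\begin{proof}
Without commitments the outcome is $x$. Under the list $(1)$ or $(1,2)$, let agent 1 bind unconditionally to burn. Agent 3 has no contract and would steal, so the outcome is $y$, $b$ or $w$. Agent 2 prefers $y$ among these and can secure it. Thus agent 1 can obtain $5$, and both lists are attacks.

Now consider a list of length three. Suppose that 2 precedes 1. If agent 2 binds unconditionally to refuse, then agent 1 is left to choose between $x$ and $b$, and chooses $x$. So agent 2 gets $5$ in equilibrium, and the outcome is $x$.

Suppose instead that 1 precedes 2. If agent 1 binds unconditionally to relent, then agent 2 can secure their favorite leaf $x$. So agent 1 gets at least $4$ in equilibrium, and the outcome is $x$ or $y$. It remains to exclude $y$.

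If 3 precedes 2, agent 3 can bind unconditionally to deliver. Agent 2 can then secure $4$, so the result is $x$ or $z$. Hence agent 3 gets at least $3$ in equilibrium, which excludes $y$. The only remaining list is $(1,2,3)$. Here agent 2 can deploy the contract that ships if agent 3 is bound to deliver, and pays otherwise. Whatever the contract of agent 1, this leaves agent 3 to choose between $z$ and $y$, and they choose $z$. Hence agent 2 gets at least $4$ in equilibrium, which again excludes $y$. \qed
\end{proof}

The list $(1,2,3)$ shows where the proof of downward closure in \cite{LS24a} breaks. That proof argues that the last agent will not commit to something worse than the equilibrium of a subgame, since they know whether they will have to go through with it. Agent 3 does know this, and does prefer $w$ to $z$. But the contract of agent 2 makes the subgame reachable only if agent 3 commits, so the relevant comparison is between $z$ and $y$.

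\section{Trigger Contracts}
To handle longer lists, we need a way to bound utilities in $C_Q(G)$ without expanding the tree. We use contracts that check whether the others have deployed prescribed contracts, and retaliate if not. This device is familiar from program equilibrium \cite{Ten04} and the commitment folk theorem \cite{KKLS10}, and it underlies the attacks in \cite{LS23b,LS24b}. We need a version that is also available to an agent in the middle of a list, whose predecessors may be hostile.

Fix a game $G$ and a list $Q=(q_1,\dots,q_k)$, and let $K=\ag Q$. Call a leaf \emph{$m$-admissible} if it lies in $I_K(G)$ and gives every agent $j\notin\{q_1,\dots,q_{m-1}\}$ at least $\mu_j$.

\begin{lemma}\label{lem:adm}
In every equilibrium of $C_Q(G)$, the outcome reached from any node at which $q_m$ chooses a contract is $m$-admissible.
\end{lemma}
\begin{proof}
By subgame perfection, this outcome is an equilibrium outcome of the $K$-restriction that is reached. An agent outside $K$ could play a maxmin strategy in that restriction. An agent $q_r$ with $r\ge m$ could bind unconditionally to a maxmin strategy when their turn comes. \qed
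\end{proof}

\begin{lemma}[Trigger Lemma]\label{lem:trigger}
Let $1\le p\le k$ and $\ell_p,\dots,\ell_k\in\mathbb{R}$. Say that a leaf \emph{satisfies} $q_r$ if it gives $q_r$ at least $\ell_r$. Suppose that the following hold.
\begin{enumerate}
\item[(i)] The agents $q_p,\dots,q_k$ have strategies $s_p,\dots,s_k$ in $G$ such that, in every $K$-restriction in which they are bound to these strategies, every equilibrium outcome satisfies all of them.
\item[(ii)] For each $m$ with $p<m\le k$, the agents $q_p,\dots,q_{m-1}$ have strategies $t^m_p,\dots,t^m_{m-1}$ in $G$ such that every $m$-admissible leaf that is consistent with these strategies and satisfies $q_m$ also satisfies $q_p,\dots,q_{m-1}$.
\end{enumerate}
Then $q_p$ gets at least $\ell_p$ in every equilibrium of $C_Q(G)$.
\end{lemma}
\begin{proof}
Define contracts $c_k^*,c^*_{k-1},\dots,c_p^*$ in this order. The contract $c_r^*$ binds $q_r$ to $s_r$ if $c_m=c_m^*$ for all $m>r$. Otherwise it binds $q_r$ to $t_r^m$, where $m>r$ is least with $c_m\ne c_m^*$.

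Fix an equilibrium, and let $c_1,\dots,c_{p-1}$ be the first $p-1$ contracts on its path. For $p\le m\le k+1$, let $z_m$ be the outcome that it reaches after the history
$$
c_1,\dots,c_{p-1},\;c_p^*,\dots,c_{m-1}^*.
$$
We show by downward induction on $m$ that $z_m$ satisfies $q_r$ whenever $p\le r\le\min(m,k)$. For $m=k+1$, this is (i).

Let $m\le k$. Agent $q_m$ could choose $c_m^*$ and reach $z_{m+1}$, so $z_m$ satisfies $q_m$. If $m=p$, there is nothing more to show. If $m>p$ and $q_m$ does choose $c_m^*$, then $z_m=z_{m+1}$ and we are done. Otherwise $q_p,\dots,q_{m-1}$ are bound to $t_p^m,\dots,t_{m-1}^m$, whatever contracts follow. By Lemma~\ref{lem:adm} and (ii), $z_m$ then satisfies these agents too.

The outcome of the equilibrium is $z_p$, which proves the lemma. \qed
\end{proof}

Condition (ii) holds in particular if no $m$-admissible leaf consistent with the strategies satisfies $q_m$. In that case the strategies are an ordinary punishment.

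\section{Universality of Attacks}
Fix $n\ge 3$, a set $\F\subseteq\Lists_n$, and a gain $g(P)>0$ for each $P\in\F$. Let $M=2n$. We construct a game with a leaf $y_P$ for each $P\in\F$, which the leader of $P$ can extort under the list $P$ and under no other list.

The game is built from a single gadget, shown in Fig.~\ref{fig:motion}. A \emph{motion} consists of a utility vector and a word $a_0a_1\cdots a_r$ of agents, where $r\ge0$ and consecutive letters are distinct. We call $a_0$ its \emph{sponsor} and $a_1,\dots,a_r$ its \emph{backers}. The sponsor may \textbf{pass}, in which case play goes on to the next motion, or \textbf{sign}. If the sponsor signs, then $a_1,\dots,a_r$ in turn either \textbf{sign} or \textbf{withdraw}. If $a_t$ withdraws, the game ends and $a_{t-1}$ is \emph{fined}: this agent gets $-M$ and every other agent gets $M$. If all sign, the motion is \emph{carried} and the game ends with its utility vector.

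\begin{figure}
\centering
\begin{tikzpicture}[lab/.style={fill=white,inner sep=1.5pt,font=\small}]
\node[draw,circle] (a0) at (0,0) {$a_0$};
\node[draw,circle] (a1) at (2.8,0) {$a_1$};
\node[draw,circle] (a2) at (5.6,0) {$a_2$};
\node (e) at (8.5,0) {carried};
\node (n) at (0,-1.7) {next motion};
\node (f0) at (2.8,-1.7) {$a_0$ is fined};
\node (f1) at (5.6,-1.7) {$a_1$ is fined};
\draw (a0) -- node[lab]{sign} (a1);
\draw (a1) -- node[lab]{sign} (a2);
\draw (a2) -- node[lab]{sign} (e);
\draw (a0) -- node[lab]{pass} (n);
\draw (a1) -- node[lab]{withdraw} (f0);
\draw (a2) -- node[lab]{withdraw} (f1);
\end{tikzpicture}
\caption{A motion with word $a_0a_1a_2$. Like the carrier in Fig.~\ref{fig:five}, a backer cannot be trusted without a contract.}
\label{fig:motion}
\end{figure}

The \emph{ring} of a set $S=\{a_1<\dots<a_r\}$ with $r\ge2$ is the word $a_ra_1\cdots a_r$. Its sponsor lies in $S$, and its set of backers is $S$.

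\begin{mechanism}\label{mech}\upshape
The following motions are considered in turn.
\begin{enumerate}
\item \textbf{Strikes.} For each set $S$ with $|S|\ge2$ that is the set of agents of a proper prefix of a list in $\F$, there is one motion whose word is the ring of $S$. It pays $-2|S|$ to every agent. Larger sets come first.
\item \textbf{Pacts.} For each ordered pair $a\ne b$, there is a motion with word $ab$. For each set $S$ obtained from some $\ag P$, with $P\in\F$ and $|P|\ge2$, by replacing the leader with an agent outside $\ag P$, there is one motion whose word is the ring of $S$. A pact with $s$ backers pays $2s$ to every agent. Pacts with more backers come first.
\item \textbf{Exits.} For each agent $i$, there is a motion with the one-letter word $i$ that pays $0$ to every agent.
\item \textbf{Long ransoms.} For each $P\in\F$ with $|P|\ge2$, there is a motion with word $P$. If carried, it ends in a leaf $y_P$, where
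$$
u_j(y_P)=\begin{cases}
M+1+g(P) & \text{if $j$ is first in $P$},\\
2|P|-1 & \text{if $j$ is second in $P$},\\
3-2p & \text{if $j$ has position $p\ge3$ in $P$},\\
1 & \text{if $j$ is not in $P$}.
\end{cases}
$$
\item \textbf{Short ransoms.} For each $i$ with $(i)\in\F$, in increasing order, there is a motion whose word is a single agent other than $i$. If carried, it ends in a leaf $y_{(i)}$ that pays $M+1+g((i))$ to $i$ and $i/(n+1)$ to every other agent. It is immediately followed by another exit with word $i$.
\end{enumerate}
If every sponsor passes, the game ends in a leaf $x$ that pays $M+1$ to every agent.
\end{mechanism}

For the rest of this section, $G$ denotes this game. It is a binary tree. The words have total length $O(n^2(|\F|+1))$, and the same bound holds for $|G|$.

\begin{theorem}\label{thm:main}
Every equilibrium of $G$ has outcome $x$. For every list $Q$, every equilibrium of $C_Q(G)$ has outcome $y_Q$ if $Q\in\F$, and outcome $x$ otherwise. The same holds for every refinement of $G$. In particular, $\Att(G')=\F$ for every generic refinement $G'$ of $G$.
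\end{theorem}

To see the idea, consider a list $Q\ne P$ with the same leader as $P$. If an agent of $P$ is missing from $Q$, that agent would withdraw from the ransom $y_P$. If $Q$ contains the agents of $P$ and at least one more, its second agent can organize a pact that is worth more to them than $y_P$. If $Q$ is a reordering of $P$, some agent has moved forward, and the agents ahead of them are too few to make a strike as bad as $y_P$.

We make this precise in four lemmas. An agent \emph{signs only} certain motions if they sign at all of their nodes in these motions, and pass or withdraw everywhere else. An agent is \emph{cautious} if they sign only their exit in stage 3. The following facts can be read off the mechanism.
\begin{itemize}
\item An agent can be fined only in a motion that they have signed and from which a backer withdraws. In particular, a cautious agent is never fined.
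\item An agent who is not fined gets more than $-M$. Hence $\mu_j>-M$ for all $j$.
\item A carried motion pays each of its backers less than $M$.
\item If some agent's strategy signs their exit in stage 3, then play ends in stages 1--3. There all utilities are at most $M$, and a carried motion pays all agents the same amount.
\end{itemize}

\begin{lemma}\label{lem:backers}
Let $K\subseteq[n]$, and consider the outcome that an equilibrium of a $K$-restriction of $G$ reaches from the first node of a motion. If an agent is fined there, then that agent is in $K$. If a motion is carried there, then all of its backers are in $K$.
\end{lemma}
\begin{proof}
An agent outside $K$ has all of their moves. They get more than $-M$ by never signing. As a backer, they get $M$ by withdrawing, which is more than the motion pays them. \qed
\end{proof}

For $Q\in\F$, define the \emph{ransom strategies} of the agents in $Q$ as follows. If $|Q|\ge2$, each of them signs only the ransom of $Q$. If $Q=(i)$, agent $i$ signs only the exit that follows the ransom of $Q$.

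\begin{lemma}\label{lem:target}
\begin{enumerate}
\item[(a)] Let $K\subseteq[n]$. In the $K$-restriction in which the agents of $K$ are bound never to sign, every equilibrium has outcome $x$.
\item[(b)] Let $Q\in\F$ and $K=\ag Q$. In the $K$-restriction in which the agents of $K$ are bound to their ransom strategies, every equilibrium has outcome $y_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an equilibrium and let $z$ be the claimed outcome. Let the \emph{target} be the leaf $x$ in case (a), and the first node of the ransom of $Q$ in case (b). The outcome from the target is $z$. This is immediate unless $Q=(i)$. In that case the sponsor is outside $K$, and gets $i/(n+1)$ by signing and $0$ by passing.

We now go backward through the motions before the target, and show that each sponsor passes. No agent of $K$ signs these motions. Suppose that passing leads to $z$ but that the sponsor $a\notin K$ signs. An agent who is fined in this motion has signed it, and so is outside $K$, which contradicts Lemma~\ref{lem:backers}. So the motion is carried. Its backers have signed it and, by Lemma~\ref{lem:backers}, lie in $K$. Hence it has no backers, and it is an exit or a short ransom. It therefore pays $a$ less than $1$. If $Q=(i)$, it even pays $a$ less than $i/(n+1)$, by the order of the short ransoms. In every case $a$ gets less than $u_a(z)$, a contradiction. \qed
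\end{proof}

Now fix a list $Q=(q_1,\dots,q_k)$ and let $K=\ag Q$. We first bound the utility of the leader, and then the utilities of the other agents in the list.

\begin{lemma}\label{lem:leader}
In every equilibrium of $C_Q(G)$, the leader gets at least $M+1$. If $Q\in\F$, the leader gets at least $M+1+g(Q)$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:trigger} with $p=1$. For the first claim, let all $\ell_r=M+1$. Condition (i) is Lemma~\ref{lem:target}(a). For (ii), let the agents be cautious. All consistent leaves then pay at most $M$, so none satisfies $q_m$.

For the second claim, let $\ell_r=u_{q_r}(y_Q)$. Condition (i) is Lemma~\ref{lem:target}(b). For (ii), we again choose the strategies so that no consistent $m$-admissible leaf satisfies $q_m$.

For $m=2$, let $q_1$ be cautious, and consider a consistent $2$-admissible leaf. It lies in stages 1--3. Agent $q_1$ is not fined there, and by admissibility neither is anyone else, so a motion is carried. A strike or an exit pays at most $0$. The backers of a carried pact lie in $K$ by Lemma~\ref{lem:backers}, and they do not include $q_1$. So the leaf pays at most $2(k-1)<2k-1=\ell_2$.

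For $m\ge3$, there is a strike for $S=\{q_1,\dots,q_{m-1}\}$, since $Q\in\F$. Let the agents of $S$ sign only this strike. It is carried if it is reached, so play ends no later, and no agent of $S$ is fined. At an $m$-admissible leaf, no other agent is fined either. So the leaf is a carried strike with at least $m-1$ backers, and it pays at most $2-2m<3-2m=\ell_m$. \qed
\end{proof}

\begin{lemma}\label{lem:followers}
The following hold in every equilibrium of $C_Q(G)$.
\begin{enumerate}
\item[(a)] For $2\le p\le k$, agent $q_p$ gets at least $2-2p$.
\item[(b)] If $P\in\F$ has leader $q_1$ and $\ag P\subsetneq K$, then $q_2$ gets at least $2|P|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts we apply Lemma~\ref{lem:trigger} with all thresholds equal to a single number $\ell\le M$. Condition (ii) then holds with cautious strategies. Indeed, a consistent leaf lies in stages 1--3, and it either pays all agents the same amount or pays $M$ to every cautious agent. It remains to verify (i).

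For (a), let $\ell=2-2p$ and bind $q_p,\dots,q_k$ to be cautious. Consider an equilibrium outcome of any such $K$-restriction. It lies in stages 1--3. A fine gives these agents $M$, and a pact or an exit gives them at least $0$. The backers of a carried strike lie in $K$ by Lemma~\ref{lem:backers} and are not cautious. So there are at most $p-1$ of them, and the strike pays at least $2-2p$.

For (b), let $p=2$, $\ell=2|P|$ and $B=\{q_2,\dots,q_k\}$. There is a pact $\pi$ with $|P|$ backers, all in $B$, whose sponsor is not $q_1$. If $|P|\ge2$, take the ring of $(\ag P\setminus\{q_1\})\cup\{b\}$ for some $b\in K\setminus\ag P$. If $|P|=1$, take the word $aq_2$ for some $a\notin\{q_1,q_2\}$, which exists because $n\ge3$.

Bind each agent of $B$ to sign only $\pi$ and their exit in stage 3, and consider an equilibrium outcome of any such $K$-restriction. It lies in stages 1--3. No backer withdraws from $\pi$, so no agent of $B$ is fined, and a fine gives all of them $M$. Otherwise a motion is carried and pays all agents the same amount $v$. There are two cases.
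\begin{itemize}
\item The motion is $\pi$ or comes before $\pi$. A carried strike would have two backers in $K$ by Lemma~\ref{lem:backers}, and hence one in $B$, but the agents of $B$ sign no strike. So the motion is a pact with at least $|P|$ backers, and $v\ge2|P|$.
\item The motion comes after $\pi$. Then the sponsor of $\pi$ has passed, so this sponsor is not in $B$, and hence not in $K$. They could have obtained $2|P|$ by signing, so $v\ge2|P|$.
\end{itemize}
This proves (i). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The first claim is Lemma~\ref{lem:target}(a) with $K=\emptyset$. Now fix an equilibrium of $C_Q(G)$. By Lemma~\ref{lem:leader}, its outcome is either $x$ or a leaf $y_P$ for some $P\in\F$ with leader $q_1$, and it is not $x$ if $Q\in\F$. So it suffices to show that the outcome $y_P$ forces $P=Q$.

By Lemmas~\ref{lem:adm} and~\ref{lem:backers}, the backers of the ransom of $P$ lie in $K$, so $\ag P\subseteq K$. The leaf $y_P$ pays every agent other than $q_1$ less than $2|P|$, so $\ag P=K$ by Lemma~\ref{lem:followers}(b). Suppose that $P\neq Q$, and let $p\ge2$ be the first position at which they differ. Then $q_p$ has a position $p'\ge p+1\ge3$ in $P$, and
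$$
u_{q_p}(y_P)=3-2p'\le 1-2p,
$$
which contradicts Lemma~\ref{lem:followers}(a). Hence $P=Q$. Since we have considered all equilibria, the claims pass to refinements. \qed
\end{proof}

\begin{corollary}
Let $n\ge3$. Every $S\subseteq[n]$ is the resilience spectrum of a generic $n$-agent game with $O(n^3)$ nodes. Every list $P$ is the only attack on some generic $n$-agent game with $O(n^2)$ nodes.
\end{corollary}
\begin{proof}
Take $\F=\{(1,\dots,k)\mid k\in[n]\setminus S\}$ and $\F=\{P\}$, respectively. \qed
\end{proof}

In the worst case, the size of our construction is optimal up to a factor polynomial in $n$. The set $\Att(G)$ depends only on the tree, the owners and the agents' rankings of the leaves. For games with at most $N$ nodes, there are $2^{O(nN\log N)}$ choices of these. Since there are $2^{|\Lists_n|}$ sets of lists, some set requires $\Omega(|\Lists_n|/(n^2\log n))$ nodes.

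\section{Games with Unilateral Punishments}
In both constructions, how badly an agent can be threatened depends on who else has a contract. When it does not, the attacks have a simple structure.

\begin{definition}[Unilateral Punishments]
A game has \emph{unilateral punishments} if, for all $i\ne j$, agent $i$ has a strategy whose consistent leaves all give $j$ at most $\mu_j$.
\end{definition}

Every two-agent game has this property, by backward induction in the zero-sum game in which $i$ minimizes $u_j$. So does every game that opens with a round in which each agent may cancel, if all cancellations have the same utility vector $d$. There each agent can force $d$, and so $\mu_j=d_j$ for all $j$.

\begin{definition}[Upward Closed Sets]
A set $\F\subseteq\Lists_n$ is \emph{upward closed} if $Q\in\F$ whenever some $P\in\F$ has the same leader as $Q$ and $\ag P\subseteq\ag Q$.
\end{definition}

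For two agents, the formula in the next theorem is the classical principle that a reverse Stackelberg leader can impose any outcome that leaves the follower their maxmin value \cite{Ger86,LCC84}. Downward closure for two agents is also argued separately in \cite{LS23a,LS24a}.

\begin{theorem}\label{thm:repair}
Let $G$ be a strict game with unilateral punishments, and let $x$ be an equilibrium outcome of $G$. For every list $Q=(q_1,\dots,q_k)$, the equilibrium utility of the leader in $C_Q(G)$ is
\begin{equation}\label{eq:formula}
\max\,\{u_{q_1}(z)\mid z\in I_{\ag Q}(G) \text{ is individually rational}\}.
\end{equation}
Consequently, $\Att(G)$ is upward closed, and $k$-resilience implies $\ell$-resilience for $1\le\ell\le k\le n$. Moreover, $G$ is $n$-resilient if and only if no agent strictly prefers an individually rational leaf to $x$, which can be decided in time $O(n|G|)$.
\end{theorem}
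\begin{proof}
Let $K=\ag Q$. By Lemma~\ref{lem:adm} with $m=1$, the leader gets at most \eqref{eq:formula}. Conversely, let $z\in I_K(G)$ be individually rational. We apply Lemma~\ref{lem:trigger} with $p=1$ and $\ell_r=u_{q_r}(z)$.

For (i), take an equilibrium $\sigma$ with outcome $z$ of some $K$-restriction, and let $s_r$ be any strategy in $G$ that extends the strategy of $q_r$ in $\sigma$. The $K$-restriction that binds each $q_r$ to $s_r$ is obtained from the former one by deleting moves that $\sigma$ does not use. So $\sigma$ restricts to an equilibrium of it, and by strictness all of its equilibria have utility vector $u(z)$.

For (ii), let the leader hold $q_m$ to at most $\mu_{q_m}\le u_{q_m}(z)$, and let the other strategies be arbitrary. A consistent leaf that satisfies $q_m$ then gives $q_m$ exactly $u_{q_m}(z)$. By strictness its utility vector is $u(z)$, so it satisfies everyone. This proves \eqref{eq:formula}.

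The leaf $x$ is individually rational and lies in $I_K(G)$. By strictness, the utility of the leader determines the whole utility vector. So $Q$ is an attack if and only if \eqref{eq:formula} exceeds $u_{q_1}(x)$. Since $I_K(G)$ grows with $K$, the set $\Att(G)$ is upward closed. In particular, an attack of length $\ell\le k$ extends to one of length $k$. Finally, $I_{[n]}(G)$ contains every leaf, which gives the criterion for $n$-resilience. It is checked by computing $x$ and $\mu_1,\dots,\mu_n$ with $n+1$ backward inductions, and then scanning the leaves. \qed
\end{proof}

The hypothesis cannot be weakened to let two agents punish together. In every three-agent game, including that of Fig.~\ref{fig:five}, any two agents can hold the third to their maxmin value. Nor can the conclusion about $\Att(G)$ be strengthened.

\begin{theorem}\label{thm:converse}
Let $n\ge2$ and let $\F\subseteq\Lists_n$ be upward closed. There is a strict $n$-agent game with unilateral punishments whose set of attacks is $\F$.
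\end{theorem}
\begin{proof}
Take Mechanism~\ref{mech} with $g=1$, delete the strikes and the pacts, and let each long ransom $y_P$ pay $1$ to every agent other than the leader of $P$. This game is also defined for $n=2$, and the proofs of Lemmas~\ref{lem:backers} and~\ref{lem:target} apply to it unchanged. The exits have utility vector $0$, and no other leaf has a zero coordinate. So a small perturbation of the other leaves gives a strict refinement $G'$, for which the two lemmas still hold.

The game $G'$ opens with an exit for each agent. It therefore has unilateral punishments, all maxmin values are $0$, and every $y_P$ is individually rational. Its equilibrium outcome is $x$. By Theorem~\ref{thm:repair}, a list $Q$ is an attack if and only if $y_P\in I_{\ag Q}(G')$ for some $P\in\F$ with the same leader as $Q$. If $Q\in\F$, this holds with $P=Q$ by Lemma~\ref{lem:target}(b). Conversely, if it holds for some $P$, then $\ag P\subseteq\ag Q$ by Lemma~\ref{lem:backers}, and so $Q\in\F$. \qed
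\end{proof}

For strict games on two agents, exactly nine of the sixteen sets of lists therefore occur as sets of attacks. The only constraint is that $(i,j)$ is an attack whenever $(i)$ is. By Theorem~\ref{thm:main}, even this constraint disappears once there is a third agent.

\begin{thebibliography}{KKLS10}

\bibitem[BS13]{BS13}
Walter Bossert and Yves Sprumont.
\newblock Every choice function is backwards-induction rationalizable.
\newblock {\em Econometrica}, 81(6):2521--2534, 2013.

\bibitem[Ger86]{Ger86}
Yuri~B. Germeier.
\newblock {\em Non-Antagonistic Games}.
\newblock D. Reidel, 1986.

\bibitem[HAS21]{HAS21}
Mathias Hall-Andersen and Nikolaj~I. Schwartzbach.
\newblock Game theory on the blockchain: A model for games with smart contracts.
\newblock In {\em Algorithmic Game Theory (SAGT)}, pages 156--170. Springer, 2021.

\bibitem[HBF07]{HBF07}
Paul Harrenstein, Felix Brandt, and Felix Fischer.
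\newblock Commitment and extortion.
\newblock In {\em Proceedings of AAMAS}, 2007.

\bibitem[How71]{How71}
Nigel Howard.
\newblock {\em Paradoxes of Rationality: Theory of Metagames and Political Behavior}.
\newblock MIT Press, 1971.

\bibitem[KKLS10]{KKLS10}
Adam~Tauman Kalai, Ehud Kalai, Ehud Lehrer, and Dov Samet.
\newblock A commitment folk theorem.
\newblock {\em Games and Economic Behavior}, 69(1):127--137, 2010.

\bibitem[LCC84]{LCC84}
Peter~B. Luh, Shi-Chung Chang, and Tsu-Shuan Chang.
\newblock Solutions and properties of multi-stage Stackelberg games.
\newblock {\em Automatica}, 20(2):251--256, 1984.

\bibitem[LS23a]{LS23a}
Daji Landis and Nikolaj~I. Schwartzbach.
\newblock Side contract commitment attacks on blockchains.
\newblock arXiv:2301.08523, 2023.

\bibitem[LS23b]{LS23b}
Daji Landis and Nikolaj~I. Schwartzbach.
\newblock Stackelberg attacks on auctions and blockchain transaction fee mechanisms.
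\newblock In {\em Proceedings of ECAI}, 2023.

\bibitem[LS24a]{LS24a}
Daji Landis and Nikolaj~I. Schwartzbach.
\newblock Which games are unaffected by absolute commitments?
\newblock In {\em Proceedings of AAMAS}, 2024. Full version: arXiv:2305.04373.

\bibitem[LS24b]{LS24b}
Daji Landis and Nikolaj~I. Schwartzbach.
\newblock Optimal MEV extraction using absolute commitments.
\newblock arXiv:2410.13624, 2024.

\bibitem[Ten04]{Ten04}
Moshe Tennenholtz.
\newblock Program equilibrium.
\newblock {\em Games and Economic Behavior}, 49(2):363--373, 2004.

\end{thebibliography}
\end{document}
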